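# How few impure measures can reveal k freely correlated latent variables?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva (2006) showed that latent variables can be discovered from impure measures, but still spent at least three measures per latent. We determine, to within one or two measures, how small the total can be. Consider a linear measurement model with k ≥ 2 latents whose covariance matrix is unrestricted. Call it discoverable if, for generic parameters, every generic linear DAG model with the same observed covariances must contain those latents. Discoverability requires at least k+3 measures. We construct discoverable models with k+4 measures for even k, and with k+5 for odd k. For even k ≥ 10 these models satisfy no tetrad constraint.

## 1 CONTRIBUTION

A *linear model* assigns to each vertex v of a finite directed acyclic graph (DAG) an equation

$$X_v=\sum_{u\to v}b_{uv}X_u+\epsilon_v, \tag{1}$$

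with independent errors of variances $\omega_v>0$. Only second moments will matter, so we take the errors to be centred Gaussian. A set O of n vertices, the *measures*, is observed. We write X for the observed vector and Σ for its covariance matrix.

The model is *generic* if its coefficients and error variances are algebraically independent over ℚ. This strengthens faithfulness, but still excludes only a null set of parameters for each graph.

A *free measurement model* has latents $T_1,\dots,T_k$ joined by a complete DAG, so that their covariance matrix Φ is unrestricted. Each $T_a$ is a parent of a nonempty set $S_a$ of measures. Both kinds of impurity studied by Silva (2006) are allowed: the sets $S_a$ may overlap, and a pair of measures may share an extra hidden parent that has no other neighbours.

Identifying the parameters of such a model does not show that its latents exist. Lemmas 1 and 2 of Silva (2006) give more, namely latents in the unknown true graph that have the fitted covariance. We ask for the same guarantee.

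**Definition.** A free measurement model is *discoverable* if the following holds at each generic parameter value. Every generic linear model with the same Σ has hidden vertices $V_1,\dots,V_k$ such that, after rescaling them, (X,V) and (X,T) have the same covariance matrix.

The competing graph is arbitrary. It may have any number of hidden variables, and its measures may cause each other or cause latents. Let n(k) be the least number of measures in a discoverable model with k latents.

**Theorem.** *For every k ≥ 2,*

$$k+3\le n(k)\le\begin{cases}k+4,&k\text{ even},\\ k+5,&k\text{ odd}.\end{cases}$$

The pure models of Silva et al. (2006) use at least 3k measures, and the impure patterns of Silva (2006, 2010) use six or seven for two latents. Silva remarks that three measures for each latent seem hard to avoid. We prove that they are necessary in the setting above. However, they can be shared so heavily that 104 measures reveal 100 latents.

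Other results assume that the truth lies in a restricted class of models.

- In factor analysis, the row-deletion condition of Anderson and Rubin (1956) needs 2k+1 measures, and about $k+\sqrt{2k}$ suffice generically (Bekker and ten Berge, 1997). These results leave the rotation of the factors undetermined.
- Anandkumar et al. (2013) recover individual correlated latents from sparse loadings. Their removal of measurement noise uses at least 3k measures.
- Rank-based methods (Huang et al., 2022; Dong et al., 2024a) and their score-based counterparts (Ng et al., 2024) can detect a group of r latents with only r+1 pure children, given enough other neighbours. Latents within a group can remain undetermined (Dong et al., 2024b).

Our construction uses such groups to remove noise, and the expansion condition of Anandkumar et al. to separate the latents. The main work is to exclude every other DAG with only four or five measures to spare.

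## 2 MAIN RESULTS

A *fit* of a pattern $S_1,\dots,S_k$ is a decomposition

$$\Sigma=\Lambda\Phi\Lambda^\top+\Psi, \tag{2}$$

where column $\lambda_a$ of Λ has support $S_a$, Φ is positive definite, and Ψ is positive diagonal. Write L for the column space of Λ, and $e_i$ for a coordinate vector. All proofs are in the appendix.

### 2.1 Lower bound

**Lemma 1** *If a free measurement model with k ≥ 2 is discoverable, then*

- *every latent has at least three measures;*
- *n ≥ k+3.*

The competing models in the proof have no edges out of measures. The bound therefore also holds under Silva's assumption that measures do not cause latents.

### 2.2 Upper bound

Partition $\{1,\dots,k\}$ into m ≥ 2 intervals, and put s(a) = a mod 2. The *chain pattern* has n = k+m+2 measures:

- Each interval K has a row $I_K$ of |K|+1 *chain measures*. Its j-th latent a is a parent of the j-th and (j+1)-th of these, denoted $a^-$ and $a^+$.
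- There are two *pooled measures* $Z_0,Z_1$. Latent a is a parent of $Z_{s(a)}$.

```
        first chain   second chain   Z1  Z0
  T1     x  x  .        .  .  .      x   .
  T2     .  x  x        .  .  .      .   x
  T3     .  .  .        x  x  .      x   .
  T4     .  .  .        .  x  x      .   x
```

*Figure 1: The chain pattern with four latents and eight measures. Each x is an edge.*

We use two rank conditions on a fit:

**(C1)** L contains no nonzero vector supported on two measures, and no two-dimensional subspace supported on four.

**(C2)** For each interval K and each s ∈ {0,1}, the submatrix of $\Phi^{-1}$ with rows $\{a\notin K:s(a)\ne s\}$ and columns K has rank |K|.

Condition (C1) holds for generic loadings. Condition (C2) needs at least three intervals, so for the smallest models we use genericity instead:

**(G)** The interval lengths are k/2, k/2 for even k, and (k−1)/2, (k−1)/2, 1 for odd k. The nonzero entries of Λ and the entries $\Phi_{ab}$, a ≤ b, are jointly algebraically independent over ℚ.

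**Lemma 2** *Let Σ come from a generic linear model on an unknown DAG. Suppose Σ has a chain fit that satisfies either (G), or both (C1) and (C2). Then the true model has k distinct hidden vertices V such that, after rescaling,*

- *Cov(V) = Φ and Cov(X,V) = ΛΦ;*
- *the measures are mutually independent given V.*

With the interval lengths in (G), a generic free measurement model on the chain pattern satisfies (G). Lemmas 1 and 2 therefore prove the Theorem.

**Lemma 3** *A fit as in Lemma 2 is the only fit of its pattern, up to the scale and sign of the latents. It can be computed from Σ by linear algebra and estimated consistently.*

Lemma 2 also covers some sparse latent graphs. Suppose that, for each K and s, the edges of the latent DAG contain a matching of K into $\{a\notin K:s(a)\ne s\}$. Then (C2) holds generically, because setting all other latent coefficients to zero exhibits a nonzero minor. When 6 divides k, take three equal intervals and the union of six such matchings. This gives latent graphs of degree at most four whose latents are revealed by k+5 measures.

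### 2.3 Rank constraints

The *dense* version of a chain model makes every latent of K a parent of all of $I_K\cup\{Z_0,Z_1\}$. Its latents can be mixed linearly within each interval without changing Σ, so they are not individually identifiable.

**Lemma 4** *Let k ≥ 10 be even. The generic free chain model with two equal intervals and its generic dense version have the same vanishing minors of Σ. All these minors have order at least k/2+1. In particular, no tetrad constraint holds.*

A method that sees only which minors vanish therefore cannot tell these two models apart.

## 3 CONCLUSION

With impure measures and generic parameters, about one measure per latent is necessary and sufficient for a free measurement model to be discoverable. The exact value of n(k) remains open within the stated range.

These are population results. They give neither a sample-size bound nor an efficient search for the pattern. As in Figure 4 of Silva (2006), a discovered latent may be confounded with one of its measures instead of causing it.

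## References

A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade. Learning linear Bayesian networks with latent variables. *ICML*, 2013.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.

P. Bekker and J. ten Berge. Generic global identification in factor analysis. *Linear Algebra and its Applications*, 264, 1997.

X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024a.

X. Dong et al. On the parameter identifiability of partially observed linear causal models. *NeurIPS*, 2024b.

R. Evans. Model selection and local geometry. *Annals of Statistics*, 48, 2020.

B. Huang, C. Low, F. Xie, C. Glymour, and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*, 2022.

S. Lang. *Algebra*, third edition. Springer, 2002.

L. Lovász and M. Plummer. *Matching Theory*. North-Holland, 1986.

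I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024. arXiv:2605.20396.

R. Silva. Principled selection of impure measures for consistent learning of linear latent variable models. 2006.

R. Silva. Measuring latent causal structure. arXiv:1001.1079, 2010.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7:191–246, 2006.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

## APPENDIX: PROOFS

Let $p_v\in\mathbb R^O$ be the vector of total effects of vertex v on the measures, so that $X=\sum_vp_v\epsilon_v$. We use three standard facts.

**F1.** A derivation of a subfield of ℝ extends to a derivation of ℝ (Lang, 2002, VIII.5).

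**F2.** Suppose the nonzero entries of a matrix are algebraically independent. Its nullity is the maximum of |B|−|N(B)| over sets B of columns, where N(B) is the union of their supports (König–Hall; see Lovász and Plummer, 1986).

**F3.** In a generic linear model, $\dim\operatorname{span}\{p_v:v\in U\}$ is the least size of a vertex set meeting every directed path from U to O, including paths of length zero (Lindström–Gessel–Viennot and Menger; see Sullivant et al., 2010).

### The lower bound

**Lemma 1** *For k ≥ 2, discoverability implies $|S_a|\ge3$ for every a, and n ≥ k+3.*

**Proof:** Fix generic parameters θ. The first part adapts the variance-shifting argument of Anderson and Rubin (1956).

Suppose $S_a=\{i,j\}$. Add a hidden source with children i and j, coefficients $h_i,h_j$ and variance ω. Choose these small, algebraically independent over ℚ(θ), and such that

$$t=\omega h_ih_j/(\Lambda_{ia}\Lambda_{ja})>0.$$

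Replace Φ by $\Phi-te_ae_a^\top$. For l = i,j, add $t\Lambda_{la}^2-\omega h_l^2$ to the error variance of l. This preserves Σ. A complete DAG parametrizes positive definite matrices birationally, so the new parameters generate $\mathbb Q(\theta,h_i,h_j,\omega)$ and are generic. If $|S_a|=1$, make the same change with a small rational t > 0 and no new vertex.

The original k latents are pairwise correlated, whereas each extra hidden source is uncorrelated with every other hidden vertex. Hence V could only be a permutation of the k modified latents. But the determinant of their correlation matrix has been multiplied by

$$\frac{1-t(\Phi^{-1})_{aa}}{1-t/\Phi_{aa}}.$$

This is less than 1, because $T_a$ is correlated with another latent and so $(\Phi^{-1})_{aa}>1/\Phi_{aa}$. Thus $|S_a|\ge3$.

Next, we show that every correlation τ between two components of (X,T) is algebraic over $\mathbb F=\mathbb Q(\Sigma)$. Suppose not. Take a transcendence basis ξ of ℚ(θ) over 𝔽, and a primitive element α of ℚ(θ) over 𝔽(ξ). Move ξ slightly to a real vector ξ′ that is algebraically independent over 𝔽(τ).

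Since α is a simple real root of its minimal polynomial, the perturbed polynomial has a nearby real root. We obtain an embedding of ℚ(θ) in ℝ that fixes 𝔽 and sends θ to a nearby θ′. The parameters θ′ are generic, have positive variances and give the same Σ. All correlations at θ′ are algebraic over 𝔽(ξ′), but τ is not. This contradicts discoverability.

Standardize the latents. It follows that the nonzero loadings, the latent correlations and the n variances $\operatorname{Var}(X_i\mid T)$ are algebraic over 𝔽. They are algebraically independent over ℚ by genericity. Hence

$$3k+\frac{k(k-1)}2+n\le\frac{n(n+1)}2,$$

that is, $n(n-1)\ge k^2+5k$. If n ≤ k+2, this forces k ≤ 1. □

### Preliminaries on chain fits

*Generic loadings satisfy (C1).* A nonempty set B of latents splits into ρ maximal runs of consecutive latents within intervals. It has |B|+ρ chain measures and at least one pooled measure. If ρ = 1 and |B| ≥ 2, it has both pooled measures. Thus |N(B)| ≥ |B|+2 always, and |N(B)| ≥ |B|+3 when |B| ≥ 2. By F2, deleting two rows of Λ leaves nullity zero, and deleting four leaves nullity at most one.

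*The block $\Phi_{K^c,K}$ has rank |K|.* Under (G), this follows from |K| ≤ k/2. Under (C2), it follows from

$$\Phi_{K^c,K}(\Phi^{-1})_{K,K}=-\Phi_{K^c,K^c}(\Phi^{-1})_{K^c,K}.$$

Write I for the set of chain measures and $F=\{Z_0,Z_1\}$. The matrix $\Lambda_I$ is block diagonal, and each block has full column rank.

Changing $\omega_v$ moves Σ in the direction $p_vp_v^\top$. The following auxiliary lemma classifies the rank-one directions tangent to the chain model. See Evans (2020) for the comparison of causal models through tangent spaces.

**Lemma 5** *Assume (G), or (C1) and (C2). Suppose*

$$pp^\top=A\Phi\Lambda^\top+\Lambda\Phi A^\top+\Lambda E\Lambda^\top+D, \tag{3}$$

*where A vanishes outside the chain pattern, E is symmetric and D is diagonal. Then there are a vector w, a scalar c and a measure i such that*

- *$p=\Lambda\Phi w+ce_i$;*
- *$D=c^2e_ie_i^\top$;*
- *every column of $A-ce_iw^\top$ lies in L.*

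**Proof:** Equation (3) and the conclusion are invariant under rescaling measures and latents. Rescale along each chain so that

$$\lambda_a=e_{a^-}-e_{a^+}+\mu_ae_{Z_{s(a)}}.$$

The scaling factors depend only on the chain loadings. So under (G), the $\mu_a$ and the distinct entries of $\Phi^{-1}$ remain algebraically independent. Let $u_K$ be the indicator vector of $I_K$, so that $u_K^\top\Lambda=0$.

*Step 1: splitting p.* Multiplying (3) by $u_K$ gives

$$(u_K^\top p)\,p=\Lambda\Phi g_K+Du_K, \tag{4}$$

where $g_K=A^\top u_K$ is supported on K. If $u_K^\top p=0$, the rows $I\setminus I_K$ of (4) give $\Phi_{K^c,K}\,g_K=0$, and so $g_K=0$.

We write $p=\Lambda\Phi w+z$ in one of two ways.

- (i) If $u_K^\top p=0$ for all K, then $p_I$ lies in the column space of $\Lambda_I$. Choose w so that z is supported on F.
- (ii) If $\kappa=u_K^\top p\ne0$ for some K, take $w=g_K/\kappa$ and $z=Du_K/\kappa$. Then w is supported on K, z is supported on $I_K$, and $u_K^\top z=\kappa$. For K′ ≠ K we have $u_{K'}^\top p=0$, so $g_{K'}=0$.

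In both cases each column of $A-zw^\top$ sums to zero on every chain. Hence

$$A-zw^\top=\Lambda M+R,$$

where R vanishes outside the rows F. Substituting in (3) gives, for some symmetric E′,

$$zz^\top-D=R\Phi\Lambda^\top+\Lambda\Phi R^\top+\Lambda E'\Lambda^\top. \tag{5}$$

It suffices to prove that R = 0 and $z=ce_i$. Indeed, $zz^\top-D$ is then diagonal with columns in L, so it vanishes by (C1).

*Step 2: case (i).* The I×I block of (5) is $-D_{II}=\Lambda_IE'\Lambda_I^\top$. Multiplying by each $u_K$ gives $D_{II}=0$, so E′ = 0. The F×I block then gives R = 0. Thus $zz^\top=D$, and z has at most one nonzero entry.

*Step 3: the equations in case (ii).* Multiply the I×I block of (5) by the indicator of each chain. This shows that $D_{jj}=\kappa z_j$ on $I_K$ and that D vanishes on the other chains. Consequently E′ is supported on K×K.

Let $\ell_s^\top$ be row $Z_s$ of Λ, and put $\eta_s=E'\ell_s$. The F×I block of (5) shows that row $Z_s$ of R is $-\eta_s^\top\Phi^{-1}$. The $(Z_0,Z_1)$ entry then gives $\ell_0^\top E'\ell_1=0$.

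For a ∉ K, column a of $A-zw^\top$ is supported on $S_a$, and its chain part is a multiple of $e_{a^-}-e_{a^+}$. So column a of R is supported on $Z_{s(a)}$. Therefore

$$(\Phi^{-1}\eta_s)_a=0\qquad\text{whenever }a\notin K\text{ and }s(a)\ne s. \tag{6}$$

Define $x^s\in\mathbb R^{I_K}$ by setting its first entry to zero and $x^s_{a^-}-x^s_{a^+}=(\ell_s)_a$ for a ∈ K. Put q = z/κ and $\bar x^s=\sum_jq_jx^s_j$, and note that $\sum_jq_j=1$. Multiplying the $I_K\times I_K$ block of (5) by $x^s$ gives

$$(\Lambda\eta_s)_j=\kappa^2q_j(\bar x^s-x^s_j),\qquad j\in I_K. \tag{7}$$

The equation $\ell_0^\top E'\ell_1=0$ becomes

$$\sum_jq_jx^0_jx^1_j=\bar x^0\bar x^1. \tag{8}$$

*Step 4: $\eta_0=\eta_1=0$.* Under (C2), this is immediate from (6). Assume (G), and let r = |K|.

First suppose q is supported on a pair $\{a^-,a^+\}$. For s ≠ s(a), the vector $x^s$ is constant on this pair, so $\eta_s=0$ by (7). For s = s(a), equation (7) makes $\eta_s$ a multiple of $e_a$. Some b ∉ K has parity opposite to a: use a neighbour of a if r = 1, and the other interval of length r if r ≥ 2. Since $(\Phi^{-1})_{ba}\ne0$, equation (6) gives $\eta_s=0$.

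Otherwise the support of q contains two non-neighbouring measures j and j′. Latents of both parities lie between them, so $x^s_j\ne x^s_{j'}$ for both s. By (7), both $\eta_s$ are nonzero. We rule this out by counting transcendence degrees over $\mathbb K=\mathbb Q(\mu_1,\dots,\mu_k)$.

The r+1 entries of q sum to one and satisfy (8). Equation (8) is not an identity on that affine hyperplane, since it fails at $(e_j+e_{j'})/2$. Hence 𝕂(q) has transcendence degree at most r−1.

By (7), the vectors $\eta_s/\kappa^2$ have entries in 𝕂(q). So (6) imposes a nontrivial linear equation over 𝕂(q) on each of the k−r rows of $(\Phi^{-1})_{K^c,K}$. The entries of this block are algebraically independent over 𝕂. It follows that

$$(k-r)r\le(r-1)+(k-r)(r-1).$$

This says k ≤ 2r−1, contradicting r ≤ k/2.

*Step 5: conclusion.* We now have R = 0. By (7), the pair $(x^0_j,x^1_j)$ is the same for all j in the support of q. If the support contained two measures j and j′, the columns $\lambda_a$ between them would sum to $\pm(e_j-e_{j'})$, contrary to (C1). Thus $z=ce_i$. □

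### The upper bound

**Lemma 2** *Under (G), or (C1) and (C2), the fitted latents are hidden vertices of every generic linear model with covariance Σ.*

**Proof:** We may assume that measures have no children. To arrange this, give each measure a new observed child, with new generic parameters, and declare the old measure hidden. This rescales the rows of Λ and changes Ψ. It preserves (C1) and the conclusion of Lemma 5, which are all we use below.

The hidden vertices V found in the enlarged model then satisfy Cov(X,V) = ΛΦ for the original measures. Hence Cov(X | V) = Ψ is positive diagonal. So the measures are independent given V, and no $V_a$ is an original measure.

Also delete all vertices with no directed path to O. By genericity, every remaining $p_v$ is nonzero.

*Step 1: classifying vertices.* By F1, extend $\partial/\partial\omega_v$ from the field generated by the true parameters to a derivation $\delta_v$ of ℝ. Since $\Sigma=\sum_u\omega_up_up_u^\top$ and the $p_u$ are polynomials in the edge coefficients, we have $\delta_vp_u=0$ and $\delta_v\Sigma=p_vp_v^\top$.

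Applying $\delta_v$ to (2) gives an equation of the form (3). Lemma 5 yields

$$p_v=\Lambda y_v+c_ve_{i(v)},\qquad \delta_v\Psi=c_v^2e_{i(v)}e_{i(v)}^\top,\qquad \delta_v\Lambda\equiv c_ve_{i(v)}w_v^\top. \tag{9}$$

Here $y_v=\Phi w_v$, and ≡ means equality of columns modulo L. By (C1), the decomposition of $p_v$ is unique.

Let $U_*$ be the class of vertices with $c_v=0$. For i ∈ O, let $U_i$ be the class with $c_v\ne0$ and i(v) = i. Measure i belongs to $U_i$ and has $y_i=0$.

Take $v\in U_i$ and $u\notin U_i$, and apply $\delta_v$ to the decomposition of $p_u$. This gives

$$c_v(w_v^\top y_u)e_i+(\delta_vc_u)e_{i(u)}\in L,$$

where the second term is zero if $u\in U_*$. By (C1), $w_v^\top y_u=0$. Thus

$$w_v^\top\Phi w_u=0\quad\text{for }u,v\text{ in different classes}. \tag{10}$$

*Step 2: realizing the fit with the true errors.* The derivation $\delta=\sum_v\omega_v\delta_v$ satisfies δΣ = Σ. Apply it to (2) and subtract (2). This gives (3) with p = 0, A = δΛ and D = δΨ−Ψ. Lemma 5 and (C1) imply δΨ = Ψ and δΛ ≡ 0.

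By (9), it follows that $\Psi_{ii}=\sum_{v\in U_i}\omega_vc_v^2$. It also follows that the matrix W with i-th row $\sum_{v\in U_i}\omega_vc_vw_v^\top$ has its columns in L. The matrix $W\Phi W^\top$ is diagonal by (10) and has columns in L, so it vanishes. Hence W = 0.

Define

$$\tilde T=\sum_vy_v\epsilon_v,\qquad \zeta_i=\sum_{v\in U_i}c_v\epsilon_v.$$

Then $X=\Lambda\tilde T+\zeta$, with Cov(ζ) = Ψ and $\operatorname{Cov}(\zeta,\tilde T)=W\Phi=0$. Comparison with (2) gives $\operatorname{Cov}(\tilde T)=\Phi$.

*Step 3: finding k vertices.* For j ∈ O ∪ {∗}, let $Y_j$ and $P_j$ be the spans of the $y_v$ and of the $p_v$ over $v\in U_j$. By (10), the $Y_j$ are orthogonal for the inner product $\Phi^{-1}$. They span $\mathbb R^k$ by Step 2, so their dimensions sum to k. Moreover,

$$P_*=\Lambda Y_*,\qquad P_i=\Lambda Y_i\oplus\mathbb Re_i.$$

By (C1), any two of these spaces meet only in zero. So $v\in U_j$ if and only if $p_v\in P_j$.

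By F3, some set $C_j$ of $\dim P_j$ vertices meets every directed path from $U_j$ to O. Whenever all paths from a vertex v to O meet $C_j$, splitting them at their first vertex in $C_j$ shows that $p_v\in\operatorname{span}\{p_c:c\in C_j\}$. This span therefore contains $P_j$, and equals it by dimension. Every such v thus belongs to $U_j$. In particular, $C_j\subseteq U_j$, and all children of vertices in $U_j\setminus C_j$ lie in $U_j$.

Each measure i lies in $C_i$. Hence $C=\big(\bigcup_jC_j\big)\setminus O$ has exactly k vertices, and

$$\text{every edge whose tail is outside }C\text{ stays within one class.} \tag{11}$$

For hidden v ∉ C we have $p_v=\sum_ub_{vu}p_u$, with all terms in one space $P_j$. Hence $y_v=\sum_ub_{vu}y_u$. For a measure, both sides of this last equation are zero. Substituting (1) in the definition of $\tilde T$ gives

$$\tilde T=\sum_v\Big(y_v-\sum_ub_{vu}y_u\Big)X_v=MX_C$$

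for a k×k matrix M. This matrix is invertible because $\operatorname{Cov}(\tilde T)=\Phi$. The regression matrix of X on $X_C$ is therefore Γ = ΛM.

*Step 4: removing the rotation.* We show that each entry of Γ can be rescaled separately by changing the parameters of the true DAG. The argument is a form of the c-component factorization of Tian and Pearl (2002).

The joint density is proportional to $\exp(-\frac12\sum_jQ_j)$, where

$$Q_j=\sum_{v\in U_j}\Big(x_v-\sum_ub_{uv}x_u\Big)^2\Big/\omega_v.$$

By (11), $Q_j$ involves only the variables in $C\cup U_j$. Thus the blocks $U_j\setminus C$ are independent given $X_C$, and row i of Γ depends only on $Q_i$. This holds at all parameter values of the graph.

Fix c ∈ C and t ≠ 0, and replace $x_c$ by $tx_c$ in $Q_i$ alone. This is a change of parameters. It multiplies the coefficients from c into $U_i$ by t. If $c\in U_i$, it also divides the coefficients into c by t, and $\omega_c$ by t². Its effect on Γ is to multiply $\Gamma_{ic}$ by t and leave all other entries fixed.

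Now fix a latent a. At the true parameters, the rows of Γ outside $S_a$ have rank at most k−1. The entries of Γ are rational functions of the parameters over ℚ, so by genericity this rank bound holds at all parameter values. By repeated rescaling, it holds for every matrix with the same support as Γ.

By F2, some nonempty set B of columns of Γ is supported on $S_a$ and at most |B|−1 further rows. These columns span a |B|-dimensional subspace of L supported on at most |B|+2 measures. If |B| ≥ 2, setting |B|−2 of these coordinates to zero leaves a subspace of dimension at least two on at most four measures. This contradicts (C1).

So a single column of Γ is supported on $S_a$. It is a multiple of $\lambda_a$, since otherwise a combination of the two would violate (C1). This holds for every a, so Γ equals Λ up to the order and scale of its columns. Hence $X_C$ equals $\tilde T$ up to order and scale, and we take $V=X_C$. □

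**Lemma 3** *The fit is unique up to scale and sign, and consistently estimable.*

**Proof:** For any fit of the pattern,

$$\Sigma_{I_K,\,I\setminus I_K}=\Lambda_{I_K,K}\,\Phi_{K,K^c}\,\Lambda_{I\setminus I_K,K^c}^\top.$$

The given fit shows that this matrix has rank |K|. It also shows that the left kernel is spanned by a vector u with no zero entries, which we extend by zero outside $I_K$.

In any fit, the columns of $\Lambda_{I_K,K}$ must therefore span $u^\perp$. So $(\Lambda_{a^-,a},\Lambda_{a^+,a})$ is proportional to $(u_{a^+},-u_{a^-})$. This fixes $\Lambda_I$ up to column scales. Also $\Psi_{jj}=(\Sigma u)_j/u_j$ for $j\in I_K$.

Since $\Lambda_I$ has full column rank, the equations

$$\Sigma_{II}-\Psi_{II}=\Lambda_I\Phi\Lambda_I^\top,\qquad \Sigma_{FI}=\Lambda_F\Phi\Lambda_I^\top$$

determine Φ and $\Lambda_F$. The two remaining error variances follow from (2).

For estimation, take u to be the least eigenvector of $\Sigma_{I_K,I\setminus I_K}\Sigma_{I\setminus I_K,I_K}$, normalize $\Lambda_{a^-,a}=1$, and solve the linear systems by least squares. The result is continuous at Σ, so applying it to the sample covariance is consistent. □

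### Rank constraints

**Lemma 4** *For even k ≥ 10, the generic chain and dense models on two equal intervals have the same vanishing minors, all of order at least k/2+1.*

**Proof:** Let r = k/2. The following argument applies to both models. Both satisfy (C1), because the dense loadings specialize to the chain loadings.

Consider a minor with rows $J_1\cup J$ and columns $J_2\cup J$, where $J_1,J_2,J$ are disjoint. It vanishes exactly when the partial covariance $\Lambda_{J_1}\Phi'\Lambda_{J_2}^\top$ is singular, where

$$\Phi'=(\Phi^{-1}+\Lambda_J^\top\Psi_{JJ}^{-1}\Lambda_J)^{-1}.$$

The distinct entries of Φ′ are algebraically independent over ℚ(Λ).

Any two subspaces of equal dimension are paired nondegenerately by some symmetric form. To construct one, make a basis of their intersection orthonormal, extend it to a basis of each subspace, and pair the added vectors one to one. Hence the minor vanishes exactly when $\Lambda_{J_1}$ or $\Lambda_{J_2}$ has dependent rows. Note that $|J_1|=|J_2|\le n/2=r+2$.

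Suppose $x^\top\Lambda=0$ and $x_F\ne0$. For each K, the restriction of x to $I_K\cup F$ is a nonzero left null vector of the (r+3)×r block $\Lambda_{I_K\cup F,K}$. If it had four zero entries, the other r−1 rows would have rank at most r−2, contradicting (C1). So it has at least r nonzero entries. Then x has at least 2r−2 > r+2 nonzero entries.

Any dependence among at most r+2 rows therefore involves only chain measures. Each block $\Lambda_{I_K,K}$ has a single row dependence, which involves all its rows. In both models, then, the minor vanishes exactly when $J_1$ or $J_2$ contains a whole set $I_K$, which has size r+1. □
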